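# SUM-OF-SQUARES REDUCTION STOPS LATE ENOUGH: ASYMPTOTICALLY EXACT SUBMATRIX TESTS FOR A CLASS OF DENSE PRESENCE–ABSENCE MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Sum-of-squares reduction ("quasiswap") turns an $m\times n$ table of nonnegative integers into a presence–absence matrix with the same row and column totals, and it stops by itself. We prove that for a broad class of unequal totals it stops after order $mn\log(mn)$ trials and gives asymptotically exact $P$ values without further shuffling. The two dimensions must be comparable, the maximum-entropy cell probabilities must stay away from 0 and 1, the largest totals must not be isolated, and the starting table must resemble the customary random one. The result covers every bounded average over submatrices of a fixed size whose first-order variance is nondegenerate. It rests on an inequality between two rates: entries equal to 2 die out less than twice as fast as swaps erase the starting pattern. Convergence of the whole matrix in total variation is not proved.

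## INTRODUCTION

A common test of species co-occurrence compares a statistic of the observed presence–absence matrix with its distribution over all matrices having the same row and column totals (Connor and Simberloff 1979, Stone and Roberts 1990). That distribution is estimated by simulation, so the investigator must decide when a matrix has been shuffled enough.

Miklós and Podani (2004) proposed a procedure that needs no such decision. Their sum-of-squares reduction starts from an integer table with the correct totals and applies random "quasi-swaps" until only 0's and 1's remain. On two data sets they saw no bias in the mean number of checkerboard units. Nothing in the stopping rule refers to randomness, however, and they advised following it with trial swaps. The procedure is available without that second stage in the R package vegan (Oksanen et al.). To our knowledge, neither its running time nor its accuracy has been established.

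The closest results concern other algorithms. Fu et al. (2026) settled the conjecture of Kannan et al. (1999) by showing that lazy trial swaps mix within $O(m^3n^3)$ steps for all totals. Janson (2020) proved that switching away the loops and multiple edges of a sparse random multigraph gives a graph that is asymptotically uniform in total variation, and Sjöstrand (2019) proved that suitable switchings exist for every graphic degree sequence. In Janson's setting only boundedly many edges need repair. In a dense table a fixed fraction of the cells need repair, and the start can be biased by order $\sqrt{mn}$ standard deviations.

Here we prove that this bias has disappeared when the algorithm stops, for submatrix statistics and under conditions (H1)–(H3) below. The main step is a comparison of two decay rates that holds however unequal the totals are. We use the maximum-entropy matrix of Barvinok (2010) and the tameness condition of Barvinok and Hartigan (2013), who developed Gaussian approximations for the uniform distribution. The first part of our dynamical analysis follows familiar mean-field arguments (Graham and Méléard 1997, Garbe et al. 2024). Proofs of the three theorems are in Appendices A–C.

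## THE OUTPUT OF SUM-OF-SQUARES REDUCTION

### *The algorithm and the conditions*

A *trial* selects a uniformly random $2\times2$ submatrix, or *rectangle*. If $a,d\ge1$ and $a+d-b-c\ge2$, it performs the quasi-swap

$$\begin{pmatrix}a&b\\c&d\end{pmatrix}\to\begin{pmatrix}a-1&b+1\\c+1&d-1\end{pmatrix},$$

and likewise with the diagonals exchanged. Otherwise it does nothing. The sum of squares never increases, and on a binary matrix this is the ordinary trial swap. A cell is *multiple* if its entry is at least 2. The algorithm stops when no multiple cell remains.

Fix $\delta\in(0,1/2]$ and $\vartheta\in(0,1]$, and let $n\to\infty$ under the following conditions.

**(H1)** We have $\delta\le m/n\le1/\delta$, and the prescribed totals are those of a matrix $P$ with
$$p_{ij}=\frac{x_i}{x_i+u_j}\in[\delta,1-\delta],\qquad x_i,u_j>0.$$
This is the maximum-entropy matrix. We write $q_{ij}=1-p_{ij}$.

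**(H2)** At least $\vartheta m$ row totals are within $\delta^2n/8$ of the largest row total. At least $\vartheta n$ column totals are within $\delta^2m/8$ of the largest column total.

**(H3)** The starting table has at least $\vartheta mn$ multiple cells, sum of squares at most $mn/\vartheta$, and largest entry $o(\log n)$.

For example, (H1) and (H2) hold if we replicate equally all rows and columns of any fixed binary matrix in which no cell is forced by the totals.

The customary start pairs row occurrences with column occurrences at random. Under (H1) it satisfies (H3), for small $\vartheta$, with probability tending to 1. Indeed, its entries are hypergeometric with means in $[\delta^2,1/\delta]$. Each is therefore multiple with probability bounded below, and is at least $k$ with probability at most $\delta^{-k}/k!$. Azuma's inequality for the pairing then concentrates the number of multiple cells and the sum of squares, with entries truncated at $\log n$.

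### *Test statistics*

Fix integers $a,b$. A *submatrix statistic* $F$ is the average, over all ordered choices of $a$ distinct rows and $b$ distinct columns, of a score in $[-1,1]$. The score may depend arbitrarily on the chosen rows and columns and on the binary submatrix found there. Examples are the normalized number of checkerboard units, other motif counts, and their versions weighted by species traits or site variables.

Throughout, $\langle\cdot\rangle$ denotes the average over all free indices. Write $F$ as a multilinear polynomial in the entries, and put

$$f_{ij}=mn\,\frac{\partial F}{\partial X_{ij}}(P),\qquad \sigma^2=\min_{(a_i),(b_j)}\big\langle p_{ij}q_{ij}(f_{ij}-a_i-b_j)^2\big\rangle .$$

**Theorem 1.** *Assume (H1)–(H3). Let $Y$ be the output of sum-of-squares reduction, and let $Y^*$ be a uniformly random binary matrix with the same totals.*

*(a) With probability tending to 1, the number of trials lies between $c\,mn\log(mn)$ and $C\,mn\log(mn)$, where $c,C>0$ depend only on $\delta$ and $\vartheta$.*

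*(b) For every submatrix statistic $F$ there is a number $\mu=\mu_n$ such that both $\sqrt{mn}\,(F(Y)-\mu)$ and $\sqrt{mn}\,(F(Y^*)-\mu)$ have characteristic function $e^{-\lambda^2\sigma^2/2}+o(1)$ at each fixed $\lambda$. In particular, if $\sigma$ stays away from zero, then*
$$\sup_z\big|\Pr(F(Y)\ge z)-\Pr(F(Y^*)\ge z)\big|\to0 .$$

## WHY THE PROCESS DOES NOT STOP TOO EARLY

Give every rectangle a Poisson clock of rate $1/(mn)$, and perform a trial there when it rings. This does not change the output. One unit of time contains on average $(m-1)(n-1)/4$ trials.

### *Rate 1: loss of the starting pattern*

Near $P$, swaps act on the weights $f$ of a linear statistic through the operator

$$(Lf)_{ij}=\big\langle\kappa^{kl}_{ij}\,(f_{ij}-f_{il}-f_{kj}+f_{kl})\big\rangle_{k,l},\qquad \kappa^{kl}_{ij}=\frac{p_{kl}q_{il}q_{kj}}{q_{ij}}.$$

It is self-adjoint and nonnegative for the weights $p_{ij}q_{ij}$. Its kernel consists of the *additive* arrays $a_i+b_j$. Let $\beta$ be its smallest positive eigenvalue.

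### *Rate 2: loss of double entries*

An isolated 2 moves approximately as the following killed random walk. From $(i,j)$, each $(k,l)$ is proposed at rate $p_{kl}/(mn)$. The walk is then killed with probability $q_{il}q_{kj}$, moves to $(i,l)$ with probability $p_{il}q_{kj}$, moves to $(k,j)$ with probability $q_{il}p_{kj}$, and otherwise stays. Let $S_t(i,j)$ be its survival probability, and let $\alpha=-\lim t^{-1}\log S_t$.

Heuristically, the algorithm stops at time $\log(mn)/\alpha$, when a bias of order 1 has shrunk to $(mn)^{-\beta/\alpha}$. The standard deviation of $F$ is of order $(mn)^{-1/2}$. We therefore need $\alpha<2\beta$, and this always holds.

Put $\bar x_j=\sum_kp_{kj}x_k/\sum_kp_{kj}$. For a cell $(i,j)$, define

$$q^*_l=\frac{u_l}{\max(x_i,\bar x_j)+u_l},\qquad g_{kl}=q_{il}\big[\min(x_i,x_k)+\min(u_j,u_l)\big]+\tfrac12q^*_l(u_j-u_l)^+,$$

$$\Gamma_{ij}=\Big\langle\frac{p_{kl}\,g_{kl}}{x_k+u_j}\Big\rangle_{k,l},\qquad \beta_0=\min_{i,j}\Gamma_{ij}.$$

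**Theorem 2.** *For all $m,n\ge2$ and all positive $x_i,u_j$ with $p_{ij}\in[\delta,1-\delta]$,*
$$\beta\ge\beta_0\qquad\text{and}\qquad\alpha\le(2-\delta)\beta_0 .$$

### *The number of trial swaps*

The same quantity gives an explicit run length for ordinary trial swaps.

**Theorem 3.** *Assume only (H1), and fix $\varepsilon>0$. Start from any binary matrix with the prescribed totals, and perform a Poisson number of trial swaps with mean $(1+\varepsilon)\,mn\log(mn)/(8\beta_0)$. The result satisfies the conclusion of Theorem 1(b).*

## TWO EXAMPLES

*Checkerboard units.* Let $r_i$ and $r'_j$ be the row and column means, and let $F$ be the fraction of rectangles that are checkerboard units. Up to an additive array and $O(1/n)$,
$$f_{ij}=4\langle(2p_{kl}-1)p_{il}p_{kj}\rangle_{k,l}.$$
Suppose that all $p_{kl}\le1/2-\delta$. The difference of two rows of $P$ has constant sign, as does the difference of two columns. Hence
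$$|f_{ij}-f_{ij'}-f_{i'j}+f_{i'j'}|\ge8\delta\,|r_i-r_{i'}|\,|r'_j-r'_{j'}|-O(1/n).$$
Thus $\sigma$ stays away from zero whenever the variances of the $r_i$ and of the $r'_j$ do.

*Nested matrices.* Some condition on the totals is needed to guarantee speed. The $n\times n$ staircase $\mathbf 1\{i+j\le n+1\}$ is the only binary matrix with its totals, but exponentially many tables are nearly binary (compare Erdős et al. 2021).

To see this, choose $n\ge j_1>\dots>j_k\ge2$, and set $j_{k+1}=1$ and $i_s=n+2-j_s$. Add 1 at $(1,1)$ and at each $(i_s,j_s)$. Subtract 1 at $(1,j_1)$ and at each $(i_s,j_{s+1})$. This gives $2^{n-1}-1$ tables whose only multiple cell is a 2.

Start uniformly among all $N$ tables with that property. Transitions between them are symmetric, so none ever has probability above $1/N$. Each rectangle leads to the staircase from at most two of them. The probability of stopping within $t$ trials is therefore at most $2t/(2^{n-1}-1)$.

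## CONCLUDING REMARKS

Under (H1)–(H3), the disappearance of the last multiple cell is a valid stopping rule for submatrix tests with nondegenerate variance. This gives an asymptotic explanation for the absence of bias that Miklós and Podani observed.

Several limits remain. We give no error bound for a particular small matrix. Sparse matrices and isolated extreme totals are not covered. When $\sigma\to0$, as for checkerboard units with equal row totals, Theorem 1 says nothing about $P$ values. We also leave open whether the entire output becomes uniform in total variation.

## LITERATURE CITED

Barvinok, A. 2010. On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. Advances in Mathematics 224:316–339.

Barvinok, A., and J. A. Hartigan. 2013. The number of graphs and a random graph with a given degree sequence. Random Structures and Algorithms 42:301–348.

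Connor, E. F., and D. Simberloff. 1979. The assembly of species communities: chance or competition? Ecology 60:1132–1140.

Erdős, P. L., E. Győri, T. R. Mezei, I. Miklós, and D. Soltész. 2021. Half-graphs, other non-stable degree sequences, and the switch Markov chain. Electronic Journal of Combinatorics 28:P3.7.

Fu, W., Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Garbe, F., J. Hladký, M. Šileikis, and F. Skerman. 2024. From flip processes to dynamical systems on graphons. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 60.

Graham, C., and S. Méléard. 1997. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. Annals of Probability 25:115–132.

Janson, S. 2020. Random graphs with given vertex degrees and switchings. Random Structures and Algorithms 57:3–31.

Kannan, R., P. Tetali, and S. Vempala. 1999. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. Random Structures and Algorithms 14:293–308.

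Miklós, I., and J. Podani. 2004. Randomization of presence–absence matrices: comments and new algorithms. Ecology 85:86–92.

Oksanen, J., et al. vegan: community ecology package. R package.

Sjöstrand, J. 2019. Making multigraphs simple by a sequence of double edge swaps. arXiv:1904.06999.

Stone, L., and A. Roberts. 1990. The checkerboard score and species distributions. Oecologia 85:74–79.

Tropp, J. A. 2011. Freedman's inequality for matrix martingales. Electronic Communications in Probability 16:262–270.

## APPENDIX A: THE TWO RATES

**Lemma A1.** *If $z>0$ and $f$ are finitely valued random variables with $\mathbb Ef=0$, then*
$$\min_a\mathbb E\frac{(f-a)^2}{z}\ge\frac12\,\mathbb E\frac{f^2}{\max(z,\mathbb Ez)}.$$

*Proof.* Scale so that $\mathbb Ez=1$, and take expectations in
$$2(f-a)^2/z+2af+a^2(z-1)\ge f^2/\max(z,1).$$
For $z\le1$, the left side is at least $(f-a)^2+2af-a^2=f^2$. For $z\ge1$, the difference of the two sides is $[(f+(z-2)a)^2+(3z-2)a^2]/z\ge0$. ∎

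### *Proof that $\beta\ge\beta_0$*

Put $\gamma_{ij}=\langle\kappa^{kl}_{ij}\rangle_{k,l}$. Use the inner product $(f,h)_\omega=\sum\omega_{ij}f_{ij}h_{ij}$ with $\omega_{ij}=x_iu_j/(x_i+u_j)$, for which
$$\omega_{ij}\kappa^{kl}_{ij}=\frac{x_iu_jx_ku_l}{(x_k+u_l)(x_i+u_l)(x_k+u_j)}.$$
Subtracting an additive array, assume that all $\omega$-weighted row and column sums of $f$ vanish. Define
$$M_{ik}=\sum_j\frac{u_jf_{ij}}{(x_i+u_j)(x_k+u_j)}.$$
The row condition gives $\sum_ju_jf_{ij}/(x_k+u_j)=(x_i-x_k)M_{ik}$. We now examine the last three terms of $Lf$ in $(f,Lf)_\omega$.

The term $f_{kl}$ contributes $\frac1{mn}\sum_{i,k}x_ix_k(x_i-x_k)M_{ik}M_{ki}$, which is zero by antisymmetry.

The term $f_{il}$ subtracts $\frac1{mn}\sum_{i,k}x_ix_k(x_i-x_k)M_{ik}^2$. Discard the summands with $x_k\ge x_i$ and apply Cauchy–Schwarz to $M_{ik}$. The amount subtracted is at most $\sum\omega_{ij}\ell_{ij}f_{ij}^2$, where
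$$\ell_{ij}=\Big\langle\frac{p_{kl}q_{il}(x_i-x_k)^+}{x_k+u_j}\Big\rangle_{k,l}.$$

By symmetry, the term $f_{kj}$ subtracts
$$\frac1{mn}\sum_{j,l}u_ju_l(u_j-u_l)\Big(\sum_i\frac{p_{ij}f_{ij}}{x_i+u_l}\Big)^2 .$$
Apply Lemma A1 with probabilities proportional to $p_{ij}$ and $z_i=x_i+u_l$. Since its left side equals $\mathbb E(f^2/z)-(\mathbb E(f/z))^2/\mathbb E(1/z)$, we obtain
$$u_l\Big(\sum_i\frac{p_{ij}f_{ij}}{x_i+u_l}\Big)^2\le\sum_k\frac{p_{kl}}{x_k+u_j}\,\sum_ip_{ij}f_{ij}^2\big(q_{il}-\tfrac12q_l^*\big).$$
This term therefore subtracts at most $\sum\omega_{ij}\ell'_{ij}f_{ij}^2$, where
$$\ell'_{ij}=\Big\langle\frac{p_{kl}(q_{il}-q^*_l/2)(u_j-u_l)^+}{x_k+u_j}\Big\rangle_{k,l}\ge0.$$

Finally, $\gamma_{ij}=\langle p_{kl}q_{il}(x_i+u_j)/(x_k+u_j)\rangle$, so $\gamma-\ell-\ell'=\Gamma$. Hence
$$(f,Lf)_\omega\ge\beta_0(f,f)_\omega.\tag{A1}$$
An eigenvector for $\beta$, after this centering, satisfies $Lf=\beta f+\text{additive}$. Additive arrays are $\omega$-orthogonal to it, so $\beta\ge\beta_0$. ∎

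The same calculation gives $\gamma\ge\beta_0$. It also proves (A1), one centered row at a time, for the row operator $(L^rf)_{ij}=\langle\kappa^{kl}_{ij}(f_{ij}-f_{il})\rangle$, and likewise for the column operator.

### *Proof that $\alpha\le(2-\delta)\beta_0$*

Let $(i,j)$ minimize $\Gamma$, and write $x=x_i$, $u=u_j$, $U=x+u$. For $0\le\epsilon<1$, put
$$I=\{k:x_k\ge(1-\epsilon)x\},\qquad \pi_k=\frac{x_k^2}{x_k+U}.$$
We prove that for every column $j'$ with $u_{j'}\le U$,
$$\frac{\sum_{h\in I}\pi_hS_t(h,j')}{\sum_{h\in I}\pi_h}\ge\exp\Big(-\frac{2-\delta}{1-\epsilon}\,\beta_0t\Big).\tag{A2}$$
The case $\epsilon=0$ completes Theorem 2.

Set $\tilde q_k=U/(x_k+U)$ and $\tilde p_k=1-\tilde q_k$. Define a killed walk on rows, with generator $-H$, by
$$(Hs)_h=\Big\langle p_{kl}\Big[\tilde q_k\big(q_{hl}+p_{hl}\mathbf 1_{u_l>U}\big)s_h+\tilde p_kq_{hl}(s_h-s_k)\Big]\Big\rangle_{k,l}.$$
It is reversible for $\pi$.

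For $s\ge0$, apply minus the generator of the original walk to the function $s_h\mathbf 1_{u_{j'}\le U}$. Where $u_{j'}>U$, the result is nonpositive. Elsewhere it is the displayed expression with $q_{kj'},p_{kj'}$ in place of $\tilde q_k,\tilde p_k$. This is no larger, because $q_{kj'}\le\tilde q_k$. The maximum principle gives $S_t(h,j')\ge(e^{-tH}\mathbf 1_I)_h$ when $u_{j'}\le U$.

By Jensen's inequality for the spectral measure, the left side of (A2) is at least $e^{-\Lambda t}$, where $\Lambda$ is the Rayleigh quotient of $\mathbf 1_I$. Explicitly,
$$\Lambda=\langle p_{kl}E_{kl}\rangle,\qquad E_{kl}=\tilde q_k\big(\bar q_l+(1-\bar q_l)\mathbf 1_{u_l>U}\big)+\tilde p_k\bar q_l\mathbf 1_{k\notin I},$$
where $\bar q_l$ is the $\pi$-mean of $q_{hl}$ over $h\in I$.

Clearly $\bar q_l\le q_{il}/(1-\epsilon)$. Moreover,
$$\frac{\pi_h\mathbf 1_I(h)}{p_{hj}(x_h+u_l)}=\mathbf 1_I(h)\,\frac{x_h}{x_h+u_l}\,\frac{x_h+u}{x_h+U}$$
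is nondecreasing in $x_h$, while $q_{hl}$ is decreasing. So $\bar q_l$ is at most the mean of $q_{hl}$ under the weights $p_{hj}(x_h+u_l)$, which is $u_l/(\bar x_j+u_l)$. Together these bounds give $(1-\epsilon)\bar q_l\le q^*_l$.

Put $y=\min(x,x_k)$, and note that $(x_k+u)(\tilde q_k+\tilde p_k\mathbf 1_{x_k<x})\le y+u$. There are two cases.

- If $u_l\le U$, then $(1-\epsilon)(x_k+u)E_{kl}\le q_l^*(y+u)$. Also $g_{kl}\ge q_l^*(y+u/2)\ge q^*_l(y+u)/(2-\delta)$, since $y/(y+u)\ge\delta$.
- If $u_l>U$, then $(x_k+u)E_{kl}\le y+u=g_{kl}/q_{il}$. Here $1/q_{il}\le1+x/U\le2-\delta$.

Thus $(1-\epsilon)\Lambda\le(2-\delta)\Gamma_{ij}$, which proves (A2). ∎

### *Decay in other norms*

From now on assume (H1). Then all the $x_i$ and $u_j$ are within constant factors of each other, and $c\le\beta_0\le1$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

A *line* is a row or a column. We write $\|\cdot\|_2$ for the root mean square, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The entrywise product is $\circ$, the transpose of $L$ is $L^*$, and $\Pi$ is the orthogonal projection onto arrays with zero totals. For cells $v,v'$, let $\varpi(v,v')$ be 1 if they are equal, $1/n$ if they share exactly one line, and $1/n^2$ otherwise. Put
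$$\beta_1=(1-\delta/8)\beta_0 .$$

The identity $p_{ij}p_{kl}q_{il}q_{kj}=q_{ij}q_{kl}p_{il}p_{kj}$ gives
$$\kappa^{kl}_{ij}=p_{kl}q_{il}q_{kj}+q_{kl}p_{il}p_{kj}.$$
It follows that $\gamma_{ij}-r_ir'_j$ is additive. On binary matrices, the drift of the process is
$$B(X)_{ij}=\big\langle(1-X_{ij})X_{il}X_{kj}(1-X_{kl})-X_{ij}(1-X_{il})(1-X_{kj})X_{kl}\big\rangle_{k,l}.$$
The summands with $k=i$ or $l=j$ vanish identically, and $B(P)=0$.

For $Z$ with zero totals, put $\xi_i=\langle Z_{il}r'_l\rangle$, $\xi'_j=\langle r_kZ_{kj}\rangle$ and $\Xi_{ij}=\xi_i+\xi'_j$. Expansion gives $B(P+Z)=-L^*Z+Q$, where
$$L^*Z=\gamma\circ Z-P\circ\Xi+\frac{ZP^TP+PZ^TP+PP^TZ}{mn},$$
$$Q=Z\circ\Xi-\frac{PZ^TZ+ZP^TZ+ZZ^TP+ZZ^TZ}{mn}.\tag{A3}$$
In particular, $\|L^*Z-\gamma\circ Z\|_F\le C\|Z\|$.

**Lemma A2.** *Put $f_t=\Pi e^{-tL}f$.*

*(a) $\|f_t\|_2\le Ce^{-\beta_0t}\|f\|_2$.*

*(b) $\|f_t\|_\infty\le C(1+t)^Ce^{-\beta_0t}\|f\|_\infty$.*

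*(c) If $f$ is the indicator of $v$, then $|f_t(v')|\le C(1+t)^Ce^{-\beta_0t}\varpi(v,v')$.*

*(d) If $Z$ has zero totals, then $\|e^{-tL^*}Z\|\le Ce^{-\beta_1t}\|Z\|$.*

*Proof.* Part (a) follows from (A1) and equivalence of norms.

For (b), the equation $\partial_tf_t=-\Pi Lf_t$ restricted to a row is, modulo constants, the equation for $L^r$ with a source of root mean square $O(\|f_t\|_2)$. The same holds for columns. By Duhamel's formula, each line has root mean square at most $C(1+t)e^{-\beta_0t}\|f\|_\infty$. At a single cell, $\partial_tf_t=-\gamma f_t$ plus a source of this size. This proves (b). The same argument gives (b), modulo constants, for the row and column operators.

For (c), $L$ maps the indicator of $v$ to $\gamma_v$ times itself, plus $O(1/n)$ on its two lines and $O(1/n^2)$ elsewhere. For $h$ supported on one row, $Lh=L^rh+O(\|h\|_\infty/n)$. Modulo additive arrays, the solution thus splits into four parts: $e^{-t\gamma_v}$ at $v$, a row part, a column part and a remainder. The line parts solve the line equations with sources of order $1/n$. The remainder solves the full equation with a source of order $1/n^2$. Applying (b) successively proves (c).

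For (d), divide the rows and columns into boundedly many classes on which $r_i$ and $r'_j$ vary by at most $\epsilon$. On each block, $\gamma$ is an additive array plus a product of a row factor and a column factor, both bounded by $\epsilon$. Expanding the exponential of that product shows that $V_t=(e^{-t\gamma_{ij}}Z_{ij})$ satisfies $\|V_t\|\le Ce^{-(\beta_0-2\epsilon^2)t}\|Z\|$.

The difference $e^{-tL^*}Z-\Pi V_t$ starts at zero and solves the equation for $L^*$ with source $\Pi(\gamma\circ V_t)-L^*\Pi V_t$. This source has zero totals. Its Frobenius norm is at most $C\|V_t\|$, by the bound after (A3) and because $1-\Pi$ produces matrices of rank at most 2. Apply the dual of (a), with $\epsilon$ small. ∎

## APPENDIX B: APPROACH TO EQUILIBRIUM

The start is either as in (H3) or binary. Let $T$ be the stopping time, and let the process $X_t$ continue after it. We only consider $t\le\log^2n$. The numbers of multiple cells in the table, in row $i$ and in column $j$ are $K$, $K_i$ and $K'_j$.

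We say *w.o.p.* (with overwhelming probability) for probability $1-O(n^{-A})$ for every $A$. The notation $V\lesssim W$ means $|V|\le(\log n)^CW$ w.o.p. When an estimate holds w.o.p. at each fixed time, Fubini's theorem allows us to ignore its exceptional times in drift integrals and martingale jumps.

We use Freedman's inequality in the following form (Tropp 2011, Corollary 1.3), transferred to continuous time by discretization. Suppose a $d_1\times d_2$ matrix martingale starts at zero and has jumps of norm at most $R$. The probability that its norm reaches $z$ while both its predictable quadratic variations have norm at most $V$ is at most
$$(d_1+d_2)\exp\big(-z^2/(2V+2Rz/3)\big).$$

**Lemma B1.** *From a deterministic start, the following hold.*

*(a) If changing cell $v$ changes $W$ by at most $h_v$, then the Doob martingale of $W(X_t)$ has jumps at most $Ce^{Ct}\max h_v$ and predictable variation at most $Ce^{Ct}\sum h_v^2$.*

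*(b) Bounded functions of two disjoint bounded sets of cells have covariance $O(e^{Ct}/n)$ at time $t$.*

*Proof.* Run two copies with the same clocks, initially differing on one rectangle $R$. Their disagreement probabilities satisfy $d_v'\le C\sum_{v'}\varpi(v,v')d_{v'}$. The matrix square of $\varpi$ is entrywise at most $C\varpi$, so $d_v(t)\le Ce^{Ct}\sum_{v'\in R}\varpi(v,v')$. This bounds the martingale jump caused by $R$. Sum the squared jumps, or the products of jumps, against the clock rates. ∎

**Lemma B2.** *Suppose the sum of squares is at most $mn/\vartheta$. At each $t\ge1$, except with probability $e^{-cn^2}$, every nonzero cell $(i,j)$ lies in at least $cmn$ rectangles with $X_{il}=X_{kj}=0$ and $X_{kl}\ge1$.*

*Proof.* At least a fraction $\delta$ of each line is zero. It therefore suffices to find $cmn$ nonzero entries in every $I\times J$ with $|I|\ge\delta m$ and $|J|\ge\delta n$. By the Markov property we may take $t=1$. By Lemma B1(a) and a union bound over $I,J$, it suffices to prove this in expectation.

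Consider an auxiliary walk on lines. It moves from row $i$ to column $l$ at rate $(X_0-P)^+_{il}/n$, and from column $l$ to row $k$ at rate $(P-X_0)^+_{kl}/n$. Since $X_0-P$ has zero totals, the uniform distribution is stationary. Since $|X_0-P|\ge\delta$ in every cell, its Dirichlet form is at least $c$ times the variance. Started uniformly on $I$, the walk is therefore in $J$ with probability at least $c$ after a bounded time.

In that time it makes $O(1)$ jumps in expectation, of which $O(1/b)$ pass through entries larger than $b$. We may thus restrict both the number of jumps and the entries used to constants. Each remaining walk with $2h+1$ steps has probability $O(n^{-2h-2})$. Hence, for some bounded $h$, at least $cn^{2h+2}$ such walks from $I$ to $J$ alternate between nonzero and zero cells of $X_0$.

Let $O$ be the indicator of the initially nonzero cells, and put $o_{ij}(s)=\Pr(X_{ij}(s)\ge1)$. A cell is untouched until time 1 with probability at least $1/e$, so $o\ge O/e$. If $X_{il},X_{kj}\ge1$ and $X_{kl}=X_{ij}=0$, a ring of that rectangle fills $(i,j)$. For a fixed time increment $\Delta$, the probability that this is the only ring touching its four cells is at least $c/(mn)$, and these events are disjoint over $(k,l)$. With Lemma B1(b), for $s+\Delta\le1$,
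$$o_{ij}(s+\Delta)\ge c\,\langle O_{il}(1-O_{kl})\,o_{kj}(s)\rangle_{k,l}-C/n.$$
Iterate $h$ times and sum over $I\times J$. ∎

**Lemma B3.** *Suppose also that the largest initial entry is $b\le\log n$. With $\phi_v=(e^{X_v}-e)^+$, and for each fixed $\lambda>0$,*
$$\mathbb E\phi_v(t)\le Ce^{b-ct},\qquad \mathbb Ee^{\lambda X_v(t)}\le C_\lambda(e^{\lambda b}+t).$$

*Proof.* The first unit of time costs a constant factor. Afterwards, apart from a negligible event, Lemma B2 lowers each nonzero cell at rate at least $c$.

Raising an entry $a\ge1$ requires the two lowered entries to sum to at least $a+2$. Its rate is therefore at most $\min(4/a,\ K_i/n+K'_j/m)$. For large $a$, lowering dominates. This bounds the drift of $e^{\lambda X_v}$ by $C_\lambda$, and gives
$$\operatorname{drift}\phi_{ij}\le-c\phi_{ij}+C(K_i/n+K'_j/m).\tag{B1}$$

The nonincreasing quantity $\Psi=\sum X_v(X_v-1)$ has drift at most $-cK$. Summing (B1), we see that $\Psi+\epsilon\sum\phi_v$ decays exponentially in expectation for small $\epsilon$.

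The row excess $\sum_j(X_{ij}-1)^+$ increases only when a 1 in that row is lowered together with a multiple cell. Its drift is thus at most $-cK_i+CK/n$. Adding $\epsilon\sum_j\phi_{ij}$ gives exponential decay for each row, and columns are treated in the same way. Substitute these bounds in (B1). ∎

Consequently $T\le C\log n$ with probability tending to 1. Also, for every fixed $\epsilon_1>0$, all entries at a given time are w.o.p. at most $\epsilon_1\log n$. We truncate entries at $\log n$ in the functions below.

Call $W=\sum_SW_S(X_S)$ *spread* if each $S$ is a set of boundedly many cells and
$$\sum_S\|W_S\|_\infty\lesssim1,\qquad \sum_{S\ni v}\|W_S\|_\infty\lesssim1/n\quad\text{for every }v.$$
Let $\nu$ be the law of independent Bernoulli$(p_v)$ entries.

**Lemma B4.** *Let $t_0=\epsilon_0\log n$, where $\epsilon_0$ is a sufficiently small constant. There is $c_0\in(0,1/2)$ such that every deterministic spread function satisfies*
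$$W(X_t)-\mathbb E_\nu W\lesssim n^{-c_0}\qquad(t\ge t_0).$$

*Proof.* Restart at time $t-t_0$, when all entries are at most $\epsilon_1\log n$ with $\epsilon_1$ much smaller than $\epsilon_0$. By Lemmas B1 and B3, it suffices to show that $y_v=\mathbb EX_v$ is within $n^{-c}$ of $p_v$ after time $t_0$. On $[t_0/2,t_0]$, these lemmas give
$$y'=B(y)+O(n^{-c}).$$
Lemma B2 gives $y\le1-c$ after one further unit of time. The equation then gives $y\ge c$ after another. We use the rest of the interval in three equal stages.

*The whole table.* Put $\theta=\operatorname{logit}y-\operatorname{logit}p$ and $\square\theta=\theta_{ij}-\theta_{il}-\theta_{kj}+\theta_{kl}$. The two products in $B(y)$ have ratio $e^{-\square\theta}$. Symmetrizing over the corners, the mean Bernoulli relative entropy of $y$ with respect to $p$ has derivative at most $-c\|\Pi\theta\|_2^2+O(n^{-c})$. Since $y-p$ has zero totals,
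$$c\|y-p\|_2^2\le\langle\theta(y-p)\rangle\le\|\Pi\theta\|_2\|y-p\|_2.$$
The entropy is comparable to $\|y-p\|_2^2$, so it decays exponentially to $O(n^{-c})$.

*One line.* In the equation for row $i$, replace the entries of the other rows by $p$. The mean absolute error is $O(n^{-c})$, and the equation becomes
$$y_j'=\langle a_{lj}y_l(1-y_j)-a_{jl}y_j(1-y_l)\rangle_l,\qquad a_{lj}=\langle p_{kj}q_{kl}\rangle_k\ge\delta^2.$$
For $z=y-p$ and $\tilde y=(y+p)/2$, it reads $z_j'=\langle A_{lj}z_l-A_{jl}z_j\rangle_l$, where $A_{lj}=a_{lj}(1-\tilde y_j)+a_{jl}\tilde y_j\ge\delta^2$. As $\langle z\rangle=0$, this contracts $\langle|z|\rangle$ at rate $\delta^2$. The same holds for columns.

*One cell.* Replacing the other three corners by $p$ now gives $y_v'=-\gamma_v(y_v-p_v)+O(n^{-c})$. ∎

Put $Z_t=X_t-P$. Applying Lemma B4 to lines and to the entries of $ZZ^TZ/(mn)$, and using $\|Z\|^4\le\operatorname{tr}(ZZ^T)^2$, we obtain for $t\ge t_0$
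$$K_i/n,\ K'_j/m,\ \xi_i,\ \xi'_j\lesssim n^{-c_0},\qquad \|Z\|\lesssim n^{1-c_0/4}.\tag{B2}$$

**Lemma B5.** *For $s\le t$ we have $K_s\lesssim e^{2(t-s)}(K_t+1)$. Under (H2), for $t_0\le s\le t$,*
$$K_s\lesssim e^{2\beta_1(t-s)}(K_t+1).$$

*Proof.* Take $\epsilon=\delta/4$ in (A2), so that its rate is at most $(2-\delta/2)\beta_0$. A row mean has derivative at least $\delta/2$ with respect to $\log x_i$, and similarly for columns. Hence (H2) gives $|I|\ge\vartheta m$ and at least $\vartheta n$ columns with $u_{j'}\le U$.

In unit time, the killed walk reaches any specified cell with probability at least $c/(mn)$. So $\min S_t\ge ce^{-(2-\delta/2)\beta_0t}$. Put $\alpha'=(2-\delta/3)\beta_0$, and choose a constant $t_*\ge1$ with $\min S_{t_*}\ge e^{-\alpha't_*}$. The function
$$w=\int_0^{t_*}e^{\alpha't}S_t\,dt$$
lies between two positive constants. Integration by parts shows that the generator of the killed walk applied to $w$ is at least $-\alpha'w$.

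Consider $\Theta=\sum_vw_v\mathbf 1_{X_v\ge2}$. By (B2), rectangles containing several multiple cells have total rate $\lesssim Kn^{-c_0}$. Rectangles whose only multiple entry is at least 3 cannot decrease $\Theta$. By Lemma B4, those whose only multiple entry is a 2 at $v$ contribute at least $-\alpha'w_v-o(1)$ to its drift. Thus the drift of $\Theta$ is at least $-(\alpha'+o(1))\Theta$.

The jumps of $\Theta$ are bounded and occur at rate $O(\Theta)$. Until $\Theta$ first falls below $\log^4n$, the drift of $\log\Theta$ is therefore at least $-2\beta_1$, and its martingale part is w.o.p. at most 1 in absolute value. Whether or not that level is reached before $t$, the second assertion follows. For the first, take $w=1$ and use only that each cell is touched at rate below 1. ∎

Under (H3), the first assertion gives $T\ge c\log n$ w.o.p. With Lemma B3 and the law of large numbers for the clocks, this proves Theorem 1(a).

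## APPENDIX C: FLUCTUATIONS AT THE STOPPING TIME

For $t\ge t_0$, put
$$K^*_t=1+K_t+n^2e^{-2\beta_1(t-t_0)},\qquad \rho_t^2=(n+K_t^*)/n^2 .$$
By Lemma B5, or trivially for a binary start,
$$K_s^*\lesssim e^{2\beta_1(t-s)}K^*_t,\qquad e^{-\beta_1(t-s)}\rho_s\lesssim\rho_t\qquad(t_0\le s\le t).\tag{C1}$$
Call $t$ *late* if $K_t^*\le n^{\delta/4}$. A statement made at late times means that, w.o.p., lateness implies that statement.

Write
$$dZ=(-L^*Z+Q+D)\,dt+dM,$$
where $M$ is a martingale and $D$ is the true drift minus $B(X)$. Only rectangles containing a multiple cell contribute to $D$. Hence $\langle|D|\rangle,\langle D^2\rangle\lesssim K/n^2$. Both $Q$ and $D$ have zero totals.

**Lemma C1.** *We have $\|Z_t\|\lesssim n\rho_t$. Consequently the drift of $Z$ is $-\gamma\circ Z+\zeta$, with $\|\zeta\|_2\lesssim\rho_t$.*

*Proof.* Apply Duhamel's formula from $t_0$. The martingale term $\int e^{-(t-s)L^*}dM_s$ has bounded jumps. Its two predictable variations have norm $O(n)$: test against a unit vector in each line, apply Lemma A2(a), and sum over lines. Its norm is therefore $\lesssim\sqrt n$.

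By (A3) and (B2), $\|Q\|\lesssim n^{-c}\|Z\|$. Also $\|D\|\lesssim\sqrt K$. Lemma A2(d), (C1) and Gronwall's inequality give the first assertion. The second follows from the formulas for $L^*Z$ and $Q$. ∎

### *Bounds for polynomial averages*

Let $G$ be a fixed simple bipartite graph without isolated vertices. A *placement* sends its two vertex classes injectively to rows and columns, so that edges become cells. An *average* is
$$A=\Big\langle\varphi\prod_{v\in G}Z_v\Big\rangle,$$
taken over placements, where the product runs over edges and the weights $\varphi\lesssim1$ are deterministic. Its *order* is the number of vertices. The statistic $F(X)$ equals $F(P)+\langle fZ\rangle$ plus boundedly many averages of order at least 3. By the definition of $B$, the quantity $\langle fQ\rangle$ is also a sum of such averages.

In a *rooted* average some vertices are held fixed and the others are *free*. Edges with two fixed ends are factors $\lesssim1$, which we remove. If an edge remains, Lemma B4 bounds the rooted average by $\lesssim n^{-c_0}$. Its norm $\|\cdot\|_2$ is taken over the positions of the roots.

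**Lemma C2.**

*(a) With one free vertex, $\|A_t\|_2\lesssim\rho_t$.*

*(b) With two nonadjacent free vertices, $\|A_t\|_2\lesssim n^{-c_0}\rho_t+\rho_t^2$.*

*(c) An unrooted average of order at least 3 is $\lesssim\rho_t^2$.*

*(d) At late times, $\langle fZ_t\rangle\lesssim1/n$ for deterministic bounded $f$.*

*Proof.* Let $A$ have $k$ edges. Apply Dynkin's formula from $t_0$, with the weights at time $s$ multiplied by $\exp(-(t-s)\sum_{v\in G}\gamma_v)$. Two specified cells change together at rate $O(1/n)$. Hence
$$A_t\lesssim e^{-k\beta_0(t-t_0)}+\frac1n+|\mathcal M|+\sum_{v\in G}\int_{t_0}^te^{-k\beta_0(t-s)}\big\langle|\zeta_v|\,|A^v_s|\big\rangle\,ds.$$
Here $\mathcal M$ is a martingale term, and $A^v$ is an average for $G$ with the edge $v$ deleted and its ends rooted.

For (a), $A^v\lesssim1$. The martingale has jumps $\lesssim1/n$ at rate $O(n)$, so $\mathcal M\lesssim n^{-1/2}$. Now use Lemma C1 and (C1).

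For (b), each $A^v$ retains a free vertex, so $A^v\lesssim n^{-c_0}$. For the same reason the jumps are $\lesssim n^{-1-c_0}$. Also $k\ge2$, and (b) follows.

For (c), $k\ge2$ and $\mathcal M\lesssim1/n$. Each $A^v$ has a free vertex. Averaging over it first gives $\|A_s^v\|_2\lesssim\rho_s$ by (a). Apply Cauchy–Schwarz and (C1).

For (d), use
$$\langle fZ_t\rangle=\langle f_{t-s_0}Z_{s_0}\rangle+\int_{s_0}^t\langle f_{t-s}(Q+D)\rangle\,ds+\int_{s_0}^t\langle f_{t-s}\,dM_s\rangle\tag{C2}$$
with $s_0=t_0$. The martingale is $\lesssim1/n$. By (c) and Lemma A2(b), the integrand is $\lesssim1/n+e^{-\beta_0(t-s)}K_s^*/n^2$. The initial term obeys the same bound with $s=t_0$.

Put $\chi=\beta_0/(2\beta_1)=1/(2-\delta/4)$. Interpolating between (C1) and $K_s^*\le Cn^2$ gives, at late $t$,
$$e^{-\beta_0(t-s)}K_s^*\lesssim n^{2-2\chi}(K_t^*)^\chi\le n.\qquad∎$$

### *The nonlinear terms are deterministic*

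Let $\tau=\eta\log n$, where $\eta>0$ is a small constant.

**Lemma C3.** *For every unrooted average $A$ of order at least 3 there is a number $a$, independent of the start and of $t$, such that $A_t-a\lesssim n^{-1-c}$ whenever $[t-2\tau,t]$ is late.*

*Proof.* Put $A^{[s]}(Z)=A(e^{-sL^*}Z)$, and expand it using the kernel in Lemma A2(c). Each edge is either retained or has one or both ends replaced by new vertices. Thus $A^{[s]}$ is a sum of boundedly many averages with the same number of edges, no smaller order, and weights $\lesssim e^{-\beta_0s}$. Noninjective placements may now occur, but they form a fraction $O(1/n)$.

Since there are at least two edges, Lemma B4 gives
$$\partial A^{[s]}/\partial Z_v\lesssim n^{-2-c_0}.\tag{C3}$$
Apply Dynkin's formula to $A^{[t-s]}(Z_s)$ on $[t-\tau,t]$. The linear drift cancels, and the following terms remain.

1. The initial value is $\lesssim e^{-\beta_0\tau}/n$, by Lemma C2(c).

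2. In a jump, the terms of second and higher order require at least three vertices to lie in the ringing rectangle. They are therefore $\lesssim n^{-3}$. By (C3), the jumps are $\lesssim n^{-2-c_0}$, so the martingale is $\lesssim n^{-1-c_0}$.

3. Summed over rectangles against their rates, those higher-order terms form $1/n$ times a spread function. Indeed, their total weight is $\lesssim1/n$, and the bounds on individual weights are invariant under permutations of lines. By Lemma B4, this term is deterministic up to $\lesssim n^{-1-c_0}$.

4. At late times, $D$ and $Q-Z\circ\Xi$ have mean absolute value $\lesssim1/n$, by (A3) and Lemma C1. By (C3), they contribute $\lesssim n^{-1-c_0}$.

5. The drift $Z\circ\Xi$ contributes terms $\langle\varphi\,\xi_i\prod Z_v\rangle$, where $i$ is a vertex of the graph, together with their column analogues.

Suppose first that the order is at least 4. In item 5, there are two vertices other than $i$ in the same class. Average over these first. Cauchy–Schwarz, Lemma C2(b) and $\|\xi\|_2\lesssim n^{-1/2}$ give the bound $n^{-1-c_0}$. The noninjective placements satisfy the same bound by (B2). This proves the lemma for order at least 4, using lateness only on $[t-\tau,t]$.

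For order 3, expand $\xi_i=\langle Z_{il}r'_l\rangle$. Item 5 becomes a sum of averages of order at least 4, plus $1/n$ times a spread function. Apply the case just proved and Lemma B4. ∎

Now apply (C2) with $s_0=t-\tau$ to the linear part of $F$. Its initial term is $\lesssim e^{-\beta_0\tau}/n$ by Lemma C2(d). Lemma C3 handles $\langle f_{t-s}Q\rangle$ and the nonlinear part of $F$. Hence there is a number $\mu$, independent of the start and of $t$, such that whenever $[t-3\tau,t]$ is late,
$$\sqrt{mn}\,(F(X_t)-\mu)-N_t\lesssim n^{-c},\qquad N_s=\sqrt{mn}\int_{t-\tau}^s\langle f_{t-s'}\,dM_{s'}\rangle.\tag{C4}$$

The jumps of $N$ are $\lesssim1/n$. The rate of its predictable variation is a spread function with $\nu$-mean $2\langle pq\,f_{t-s}Lf_{t-s}\rangle$. Let $V_s$ be the integral of this mean from $t-\tau$ to $s$. Self-adjointness of $L$ gives $V_t=\sigma^2+O(n^{-c})$. By Lemma B4, the bounded process
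$$\mathcal E_s=\exp(\mathrm i\lambda N_s+\lambda^2V_s/2)$$
has drift $\lesssim n^{-c_0}$. In particular, $\mathbb Ee^{\mathrm i\lambda N_t}=e^{-\lambda^2\sigma^2/2}+o(1)$.

### *Proof of Theorem 3*

For a binary start $K=0$, so (H2) is not needed. The stated number of trials corresponds to time $t=(1+\varepsilon+o(1))\log n/\beta_0$. If $\epsilon_0$ and $\eta$ are small enough, then $[t-3\tau,t]$ is late, and (C4) gives the asserted characteristic function. Trial swaps are symmetric and so preserve the uniform distribution. Starting uniformly and taking $t=\log^2n$ gives the same conclusion, with the same $\mu$, for $Y^*$. ∎

### *Proof of Theorem 1(b)*

It remains to show that stopping at $T$ does not select particular values of $N$.

Define a branching process of particles $(v,a)$ with $a\ge2$. Each rectangle containing $v$ rings at rate $1/(mn)$. Its other three cells are filled independently from $\nu$, the trial rule is applied, and the particle is replaced by the multiple cells of the result. Let $\psi_s(v,a)$ be the probability of extinction by time $s$, with $\psi_s(v,a)=1$ for $a\le1$. Put
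$$h_s(X)=\frac{d}{ds}\prod_v\psi_s(v,X_v).$$
Then $0\le h_s\le K$, and $h$ has two further properties.

First, $h_0$ vanishes unless the only multiple cell is a 2. By Lemma B4, $h_0(X_t)$ differs from the actual stopping rate by $\lesssim n^{-c_0}$. Two multiple cells can disappear simultaneously only at rate $1/(mn)$.

Second, $h_{t-s}(X_s)$ has drift $\lesssim K^2n^{-c_0}$. Rectangles with no multiple cell do not change it. Those with several have total rate $\lesssim Kn^{-c_0}$ and change it by $O(K)$. For those with exactly one, apply Lemma B4 to the product of $\psi$ over the updated rectangle and to the time derivative of that product. By the backward equation for $\psi$, the resulting $\nu$-means cancel the time derivative of $h$.

Choose $\epsilon_0$ and then $\eta$ so that $7\eta+2\epsilon_0<\delta/4$ and $12\eta<c_0$. Fix $t\ge t_0+3\tau$, and let
$$\mathcal A=\{K_{t-\tau}\le n^{3\eta}\}.$$
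By Lemma B5, w.o.p. $h_0(X_t)\ne0$ implies $\mathcal A$.

On $\mathcal A$, monotonicity of the sum of squares gives $K_s\lesssim n^{3\eta}$ for $s\ge t-\tau$. Lemma B5 gives $K_s\lesssim n^{7\eta}$ for $s\ge t-3\tau$. Both parts of that lemma, together with (H3), give
$$n^2e^{-2\beta_1(s-t_0)}\lesssim n^{2\epsilon_0}(K_s+1).$$
Thus $[t-3\tau,t]$ is late on $\mathcal A$, and (C4) applies.

On $\mathcal A$, the product $\mathcal E_sh_{t-s}(X_s)$ has drift $\lesssim n^{6\eta-c_0}$ during $[t-\tau,t]$. This includes the joint jumps of its factors, which contribute $\lesssim K^2/n$. Since $\mathcal A$ is determined at time $t-\tau$,
$$\mathbb E[\mathbf 1_{\mathcal A}\,\mathcal E_t\,h_0(X_t)]=\mathbb E[\mathbf 1_{\mathcal A}\,h_\tau(X_{t-\tau})]+O(n^{-c}).$$
The expectation on the right does not depend on $\lambda$. Comparing with $\lambda=0$ and using (C4), we obtain
$$\mathbb E\big[e^{\mathrm i\lambda\sqrt{mn}(F(X_t)-\mu)}h_0(X_t)\big]=e^{-\lambda^2\sigma^2/2}\,\mathbb Eh_0(X_t)+O(n^{-c}).$$

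Integrate over $t\in[t_0+3\tau,\log^2n]$. By Lemmas B3 and B5, this interval contains $T$ with probability tending to 1. Since $h_0$ approximates the stopping rate, the integral of $\mathbb Eh_0(X_t)$ is $1+o(1)$. The final jump changes $F$ by $\lesssim n^{-2}$, so the integral of the left side is $\mathbb Ee^{\mathrm i\lambda\sqrt{mn}(F(Y)-\mu)}+o(1)$.

This proves the assertion about characteristic functions. If $\sigma$ stays away from zero, both standardized variables converge to the standard normal law, and their distribution functions converge uniformly. ∎
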